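\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}}

\title{Estimation in a general multivariate Student $t$ model with many nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the bias caused by nuisance regression coefficients in a multivariate Student $t$ model whose location vector and scale matrix may share a parameter $\theta$. The degrees of freedom are known, the responses have bounded dimension, and $\theta$ is an interior point of a fixed compact convex set. The rank $k$ of the nuisance design may be proportional to the sample size $n$. In this regime the maximum likelihood estimator and its Cox--Snell and Firth adjustments can all be inconsistent. Under smoothness and an explicit identifiability condition, and with no other restriction on the design, we prove that the mean of the normalized restricted likelihood has bias $O(n^{-1})$, uniformly in $k$ and in the design. It is locally asymptotically minimax for squared error, and the quantiles of the restricted likelihood are confidence limits with asymptotically exact coverage. These results hold although the restricted likelihood need not approach a normal shape. If $\theta$ enters only the scale matrices and $k=o(n)$, the estimator is asymptotically normal and as efficient as if the nuisance coefficients were known.
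\end{abstract}

\section{Introduction}

The bias of a maximum likelihood estimator (MLE) is of order $n^{-1}$ when the number of parameters is fixed. For dispersion parameters, however, the constant grows with the number $k$ of regression coefficients, and the bias is typically of order $k/n$. Bias therefore matters most when $k$ is not small relative to $n$. If $k/n$ does not tend to zero, the MLE may be inconsistent (Neyman and Scott, 1948).

Melo et al.\ (2015) derived the bias correction of Cox and Snell (1968) and the bias reduction of Firth (1993) for the general multivariate elliptical model of Lemonte and Patriota (2011). Their theory keeps the dimension fixed, whereas their simulations go down to ten observations for four regression parameters. In that case, with Student $t$ errors and $\sigma^2=200$, they report biases of about $-93$, $-54$ and $-17$ for the MLE of $\sigma^2$ and its two adjustments. How far such adjustments reach is understood in stratified models. With $k$ strata of equal size, the usual first-order inference is guaranteed for the MLE when $k=o(n^{1/2})$, and for the modified profile likelihood and Firth's method when $k=o(n^{3/4})$ (Sartori, 2003; Lunardon, 2018). Other approximate ways of removing nuisance parameters are given by Arellano and Bonhomme (2009) and Bonhomme et al.\ (2026).

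For normal errors and a linear mean, the standard remedy is the restricted likelihood, that is, the likelihood of the residuals (Patterson and Thompson, 1971; Harville, 1974). Its theory rests on the score being a quadratic form (Cressie and Lahiri, 1993). Jiang (1996) allows $k$ to grow and the data to be nonnormal, but he keeps the normal-theory equations, and his limit theorem needs finite fourth moments. Restricted likelihoods for $t$ errors, and approximations to them, were proposed by James et al.\ (1993) and Taylor (2005). When each nuisance parameter belongs to one small stratum, the restricted likelihood factorizes and classical theory applies; see Zhang (2026) for recent work on invariant likelihoods of this kind. For a general design it is a $k$-dimensional integral of a function that may have many modes, and we know of no distribution theory for it when $k$ is proportional to $n$.

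A related literature treats robust regression in growing dimension. Mammen (1989) studies $M$-estimators with $k/n\to0$. For $k$ proportional to $n$, El Karoui et al.\ (2013) and Lei et al.\ (2018) consider convex losses, and Cattaneo et al.\ (2018) consider least squares. These three papers concern regression coefficients and do not give optimality among all estimators under $t$ errors. Ng et al.\ (2026) show by simulation that profile and adjusted profile likelihoods for $t$ regression deteriorate as $k/n$ increases.

In this paper we add a linear term with $k$ nuisance coefficients to the general model, take $t$ errors with known degrees of freedom, and estimate the remaining parameters by the mean of the normalized restricted likelihood. Under the smoothness and identifiability conditions of Section~\ref{model}, we show that the bias is $O(n^{-1})$ with a constant free of $k$ and of the design, that the associated intervals are asymptotically valid, and that no estimator has a smaller local asymptotic minimax risk. We do not assume that the design is random or stratified, or that its leverages are small.

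The proof of the main theorem does not expand the restricted likelihood. We show that the residuals at one parameter value can be turned into the residuals at a nearby value by shrinking them slightly and adding independent noise. Nearby estimation problems are therefore almost equivalent, whatever the design. It follows that the true parameter behaves almost like one more draw from the normalized restricted likelihood.

Section~\ref{restricted} defines the estimator, and Section~\ref{model} gives the model and the results. Section~\ref{special} verifies the assumptions for heteroscedastic, mixed-effects and errors-in-variables models. Section~\ref{examples} contains three examples, and Section~\ref{conclusion} lists what remains open. All proofs of the main results are in the Appendix.

\section{Bias adjustments and restricted likelihood}\label{restricted}

Consider a model with score $U$, Fisher information $K$ and second-order bias $B_{\rm CS}$ of the MLE. The bias-corrected estimator subtracts the estimated $B_{\rm CS}$ from the MLE, and the bias-reduced estimator solves $U-KB_{\rm CS}=0$. Each removes one term of an expansion.

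Linear nuisance parameters can instead be removed exactly. Let an $N$-vector $Y$ have density $f_\theta(y-X\beta)$, where $X$ is a known $N\times k$ matrix of rank $k<N$. Choose an $(N-k)\times N$ matrix $A$ of full rank with $AX=0$. The density $L_\theta$ of $Z=AY$ is free of $\beta$, and
\begin{equation}\label{RL}
L_\theta(Ay)\propto\int_{\mathbb R^k}f_\theta(y-Xb)\,db,
\end{equation}
with a constant that depends only on $A$ and $X$. For a compact parameter set $\Theta$, define
\begin{equation}\label{est}
\pi(\vartheta\mid Z)=\frac{L_\vartheta(Z)}{\int_\Theta L_u(Z)\,du},\qquad
\widetilde\theta=\int_\Theta\vartheta\,\pi(\vartheta\mid Z)\,d\vartheta .
\end{equation}
Since $\pi(\cdot\mid Z)$ is the marginal posterior under a flat prior on $(\theta,\beta)$, we call it the posterior, but all our results are frequentist. Let $\widetilde S$ be its covariance matrix, and let $\widetilde Q_a(\alpha)$ be the posterior $\alpha$-quantile of $a^\top\vartheta$. The bias and the mean squared error matrix of $\widetilde\theta$ are
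\[
B(\theta)=E_\theta(\widetilde\theta-\theta),\qquad
V(\theta)=E_\theta\{(\widetilde\theta-\theta)(\widetilde\theta-\theta)^\top\}.
\]
Neither depends on $\beta$. In a pure location model on the whole space, this is the estimator of Pitman (1939), whose unbiasedness and exact coverage follow from invariance. In our model there is in general no group acting on $\theta$.

\section{Model and main results}\label{model}

The distribution $t_d(\mu,\Sigma,\nu)$ has density proportional to
\[
|\Sigma|^{-1/2}\{\nu+(y-\mu)^\top\Sigma^{-1}(y-\mu)\}^{-(\nu+d)/2}.
\]
As in Melo et al.\ (2015), $\nu$ is known. Any $\nu>0$ is allowed, so the errors may be Cauchy and need not have a mean. We observe
\begin{equation}\label{main}
Y_i=\mu_i(\theta)+X_i\beta+e_i,\qquad e_i\stackrel{ind}{\sim}t_{q_i}(0,\Sigma_i(\theta),\nu),\qquad i=1,\ldots,n .
\end{equation}
Here $\beta\in\mathbb R^k$, and $\theta$ belongs to a fixed compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. The matrix $X$ stacks the $X_i$, and $N=\sum_iq_i$. The quantities $k$, $q_i$, $X_i$, $\mu_i$ and $\Sigma_i$ may all change with $n$. The constants $q$, $C_0$ and $c_0>0$ in the following assumptions do not.

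\begin{itemize}
\item[(A1)] {\it Smoothness.} We have $q_i\le q$. On $\Theta$, the eigenvalues of $\Sigma_i$ lie in $[C_0^{-1},C_0]$, and $\mu_i$ and $\Sigma_i$ have continuous derivatives of orders one to three, bounded by $C_0$.
\item[(A2)] {\it Identifiability.} For each pair $\theta\ne\theta'$ in $\Theta$, with $\delta=|\theta-\theta'|$, at least one of the following holds.
\begin{itemize}
\item[(a)] For every $b\in\mathbb R^k$, at least $c_0n$ indices satisfy $|\mu_i(\theta')-\mu_i(\theta)-X_ib|\ge c_0\delta$.
\item[(b)] For one choice of sign, common to all $i$, at least $k+c_0n$ of the matrices $\pm\{\Sigma_i(\theta')-\Sigma_i(\theta)\}$ have largest eigenvalue at least $c_0\delta$.
\end{itemize}
\end{itemize}

Condition (a) says that the nuisance term cannot absorb the change in location. Condition (b) involves the design only through its rank. Our main result is the following.

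\head{Theorem 3.1.} {\it Assume (A1) and (A2), and let $\Theta_0$ be a compact subset of the interior of $\Theta$. There are positive constants $c$, $C$, $n_0$ and a sequence $\epsilon_n\to0$, depending only on $(\nu,q,c_0,C_0,\Theta,\Theta_0)$, such that the following hold for all $n\ge n_0$, $\theta\in\Theta_0$, $\beta\in\mathbb R^k$ and unit vectors $a\in\mathbb R^p$.
\begin{itemize}
\item[(i)] Bias: $|B(\theta)|\le C/n$.
\item[(ii)] Mean squared error: $c/n\le a^\top V(\theta)a\le C/n$ and $\|E_\theta\widetilde S-V(\theta)\|\le Cn^{-3/2}$.
\item[(iii)] Coverage: $|{\Pr}_\theta\{a^\top\theta\le\widetilde Q_a(\alpha)\}-\alpha|\le\epsilon_n$ for all $0<\alpha<1$.
\item[(iv)] Optimality: every estimator $T=T(Y)$ satisfies
\[
\sup_{|\theta'-\theta|\le n^{-1/3}}\ \sup_{\beta'}E_{\theta',\beta'}(T-a^\top\theta')^2
\ \ge\ (1-Cn^{-1/3})\sup_{|\theta'-\theta|\le n^{-1/3}}a^\top V(\theta')a .
\]
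\end{itemize}}

\noindent{\bf Proof:} See the Appendix.

\vspace{0.3cm}
The remaining bias has a simple form. After averaging over $\theta$, it is the divergence of the mean squared error matrix. For the second-order bias of posterior means in fixed dimension, see Hartigan (1965).

\head{Corollary 3.1.} {\it Under the assumptions of Theorem 3.1, for each twice continuously differentiable function $\chi$ supported in $\Theta_0$,
\[
\int\chi(\theta)B(\theta)\,d\theta=-\int V(\theta)\nabla\chi(\theta)\,d\theta+O(n^{-3/2}),
\]
uniformly in $k$ and in the design.}

\head{Proof:} See the Appendix.

\vspace{0.3cm}
For dispersion parameters we can also bound the information lost to the nuisance coefficients. Let $K(\theta)$ be the Fisher information for $\theta$ when $\beta$ is known, and let $K_Z(\theta)$ be the information in $Z$. Inequalities between symmetric matrices refer to the positive semidefinite order.

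\head{Theorem 3.2.} {\it Assume (A1), and suppose that the $\mu_i$ do not depend on $\theta$.
\begin{itemize}
\item[(i)] For every design, $0\le K(\theta)-K_Z(\theta)\le C\sqrt{nk}\,I_p$, where $C$ depends only on $(\nu,p,q,C_0)$.
\item[(ii)] If also (A2) holds and $k/n\to0$, then for every interior point $\theta$,
\[
K(\theta)^{1/2}(\widetilde\theta-\theta)\stackrel{d}{\to}N_p(0,I_p)
\quad\mbox{and}\quad K(\theta)^{1/2}V(\theta)K(\theta)^{1/2}\to I_p .
\]
\end{itemize}}

\noindent{\bf Proof:} See the Appendix.

\vspace{0.3cm}
The condition $k/n\to0$ cannot be weakened in a statement about all designs. With univariate responses and a common scale, $k$ indicator columns delete $k$ observations, and with them a fraction $k/n$ of the information.

\section{Special models}\label{special}

We check (A2) in versions of three models discussed by Melo et al.\ (2015). Throughout, $\epsilon>0$ is fixed and (A1) is assumed. If $\theta=(\alpha,\gamma)$, where $\mu_i$ depends only on $\alpha$ and $\Sigma_i$ only on $\gamma$, it suffices to check (a) for $\alpha$ and (b) for $\gamma$, because one of $|\alpha-\alpha'|$ and $|\gamma-\gamma'|$ is at least $\delta/2$.

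\subsection{Heteroscedastic regression with many controls}

Let $q_i=1$ and
\[
Y_i=\alpha d_i+X_i\beta+e_i,\qquad \Sigma_i=\exp(w_i^\top\gamma).
\]
Condition (b) holds if there is $c>0$ such that, for each unit vector $v$, one of the sets $\{i:w_i^\top v\ge c\}$ and $\{i:w_i^\top v\le-c\}$ has at least $k+cn$ elements. Suppose that $w_i$ consists of an intercept and a vector drawn independently from a density with bounded support. By the Glivenko--Cantelli theorem for half-spaces, almost surely (b) holds for all large $n$ and all designs with $k\le(1/2-\epsilon)n$. For a constant scale, $k\le(1-\epsilon)n$ suffices.

Now let the $d_i$ be independent fair treatment indicators, on which we condition, and let $X$ be any fixed design with $k\le(1-\epsilon)n$. Then (a) holds except with exponentially small probability. To see this, discard a given set of fewer than $cn$ rows, where $c\le\epsilon/2$. The distance from the remaining part of $(d_i)$ to the remaining column space is a convex $1$-Lipschitz function of $(d_i)$, with mean square at least $\epsilon n/8$. By the inequality of Talagrand (1995), it is below $\sqrt{\epsilon n}/4$ with exponentially small probability. For small $c$, a union bound over the discarded sets gives (a).

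\subsection{Mixed-effects models}

Let $Y_i=X_i\beta+W_ib_i+u_i$, where $(b_i,u_i)$ is jointly $t$ with block-diagonal scale matrix, so that $\Sigma_i=W_i\Sigma_b(\theta)W_i^\top+R_i(\theta)$. Suppose that $\|\Sigma_i(\theta')-\Sigma_i(\theta)\|\ge c|\theta'-\theta|$ for all $i$. This holds, for example, in the random intercept model with $q_i\ge2$. One of the two signs in (b) then works for at least $n/2$ indices. Hence Theorem 3.1 applies to every design with $k\le(1/2-\epsilon)n$. If all $\Sigma_i$ are the same function of $\theta$, it applies to every design with $k\le(1-\epsilon)n$.

\subsection{Errors-in-variables model}

Take a scalar latent covariate with location $\mu_x$ and scale $\sigma_x^2$, a slope $\alpha$, an equation error with scale $\sigma_e^2$, and known measurement error scale matrices $\tau_i$. Add $k$ error-free covariates $x_i$ to the response equation. With jointly $t$ components we obtain (\ref{main}), where $\theta=(\alpha,\mu_x,\sigma_x^2,\sigma_e^2)$ and
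\[
\mu_i=\begin{pmatrix}\alpha\mu_x\\ \mu_x\end{pmatrix},\quad
X_i=\begin{pmatrix}x_i^\top\\0\end{pmatrix},\quad
\Sigma_i=\begin{pmatrix}\alpha^2\sigma_x^2+\sigma_e^2&\alpha\sigma_x^2\\ \alpha\sigma_x^2&\sigma_x^2\end{pmatrix}+\tau_i .
\]
The slope appears in both the location and the scale. Let $\sigma_x^2$ be bounded away from zero on $\Theta$. If $|\mu_x'-\mu_x|\ge\delta/2$, the second coordinate gives (a). Otherwise $\Sigma_i(\theta')-\Sigma_i(\theta)$, which does not depend on $i$, has norm at least $c\delta$. Thus (A2) holds for every design with $k\le(1-\epsilon)n$.

\section{Examples}\label{examples}

\subsection{Failure of bias correction and bias reduction}

Let $n=2k$ and $Y_{lj}=\beta_l+\sigma\varepsilon_{lj}$ for $l\le k$ and $j=1,2$. The errors are standard Cauchy, and the true scale $\sigma_0$ is interior to a compact interval in $(0,\infty)$. Theorem 3.1 applies, by (b).

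The half-differences $d_l=(Y_{l1}-Y_{l2})/2$ are Cauchy with scale $\sigma_0$. Maximized over $\beta_l$, the likelihood of pair $l$ is proportional to $\sigma^2/(\sigma^2+d_l^2)^2$ if $|d_l|\le\sigma$, and to $1/(4d_l^2)$ otherwise. This is nonincreasing in $\sigma$. The MLE therefore converges to the lower end of the interval, whatever the value of $\sigma_0$.

The Cox--Snell formula gives the bias $\sigma(1-k)/n$ for $\sigma$ and zero for the $\beta_l$, and the information for $\sigma$ is $n/(2\sigma^2)$. The bias-corrected estimator thus converges to $3/2$ times the lower end. With each $\beta_l$ at a maximizer of the likelihood, Firth's equation for $\sigma$ is
\[
\frac1k\sum_{l=1}^k\frac{(\sigma^2-d_l^2)_+}{\sigma^2+d_l^2}=\frac{k-1}{4k}.
\]
The left side is nondecreasing in $\sigma$ and has a continuous limit, which equals $1/\pi>1/4$ at $\sigma_0$. Hence the bias-reduced estimator is also inconsistent.

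\subsection{The count in condition (b)}

Let $q_i=1$, $\mu_i=0$ and $\Theta=[-1/2,1/2]$. Take $\Sigma_i=1+\theta$ for half of the observations and $\Sigma_i=1-\theta$ for the others. Condition (b) covers every design with $k\le(1/2-\epsilon)n$. For $k=n/2$, pair each observation of the first kind with one of the second kind, and give each pair an intercept. Then $L_\theta=L_{-\theta}$. So the threshold $n/2$ given by (b) is exact in this model.

\subsection{A nonnormal limit}

Let $n=2m+1$, and let the errors be standard univariate $t$ with density $f$. Suppose that
\[
Y_0=\sqrt m\,\beta+e_0,\qquad Y_i=\theta+\beta+e_i\ \ (1\le i\le m),\qquad Y_i=\theta+e_i\ \ (m<i\le2m).
\]
The last $m$ observations give (a). Apply the Bernstein--von Mises theorem to each of the two location samples. The posterior density of $h=\sqrt m(\vartheta-\theta)$ is then asymptotically proportional to
\[
e^{-J(h-G_2)^2/2}\int f(e_0-b)\,e^{-J(h+b-G_1)^2/2}\,db,
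\]
where $J=(\nu+1)/(\nu+3)$ and $G_1,G_2$ are independent $N(0,J^{-1})$. The integral has polynomial tails in $h$, so this density is not normal. Theorem 3.1 therefore cannot be obtained from a normal approximation.

\section{Concluding remarks}\label{conclusion}

Under (A1) and (A2), linear nuisance parameters in the general Student $t$ model may reduce precision, but they need not increase the order of the bias or invalidate confidence intervals, even when their number is proportional to the sample size.

Our bias bound is $O(n^{-1})$, not $o(n^{-1})$. For fixed $k$, the adjustments of Melo et al.\ (2015) remove a term that $\widetilde\theta$ retains, and we do not know whether that term can be removed pointwise and uniformly over designs. We also leave open whether $\widetilde\theta$ is asymptotically normal for dispersion parameters when $k/n$ does not tend to zero. We have not treated the maximizer of the restricted likelihood, unknown $\nu$, or other elliptical generators. Finally, (\ref{est}) can be approximated by Markov chain Monte Carlo, but we make no claim about the cost of doing so or about the size of the constants in small samples.

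\section*{Appendix}

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities listed in Theorem 3.1, and on the integer $j$ where it occurs. We take $n$ large, and we set $\beta=0$ except in the proof of part (iv).

The first lemma is a matrix version of the self-decomposability of the $t$ distribution (Halgreen, 1979). Its proof uses the representation by which Grosswald (1976) established infinite divisibility.

\head{Lemma A.1.} {\it There is $\eta=\eta(\nu)>0$ with the following property. Let $\Sigma,\Sigma'$ be positive definite of order $d\le q$, with $a\Sigma\le\Sigma'\le a^{-1}\Sigma$ for some $0<a\le1$. If $0<b\le a^{1+q/\eta}$, then
\[
t_d(0,\Sigma',\nu)=t_d(0,b\Sigma,\nu)*Q
\]
for a symmetric probability measure $Q$. If $\|\Sigma\|\le C_0$, then also $\int\min(|y|^2,1)\,dQ\le C\{(ab)^{-1}-1\}$.}

\head{Proof:} The law $t_d(0,\Sigma,\nu)$ is the mixture of $N_d(0,\tau\Sigma)$ over $\tau=\nu/\chi^2_\nu$. Put $\Psi(s)=-\log Ee^{-s\tau}$ and $\mathcal M=J_{\nu/2}^2+Y_{\nu/2}^2$. In this proof $J$, $Y$ and $K$ denote Bessel functions. With $z=\sqrt{2\nu s}$, the transform $Ee^{-s\tau}$ is proportional to $z^{\nu/2}K_{\nu/2}(z)$. The formula of Grosswald (1976) and Ismail (1977) gives
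\[
\frac{\Psi'(s)}{\nu}=\frac{K_{\nu/2-1}(z)}{zK_{\nu/2}(z)}=\frac4{\pi^2}\int_0^\infty\frac{dx}{x(z^2+x^2)\mathcal M(x)} .
\]
Therefore
\[
\Psi(s)=\int_0^\infty(1-e^{-su})\,m(u)\frac{du}u,\qquad
m(u)=\frac2{\pi^2}\int_0^\infty\frac{e^{-ux^2/(2\nu)}}{x\mathcal M(x)}\,dx .
\]
Nicholson's formula $\mathcal M(x)=8\pi^{-2}\int_0^\infty K_0(2x\sinh t)\cosh(\nu t)\,dt$ (Watson, 1944, \S13.73) shows that $\mathcal M'<0$. By the standard expansions of Bessel functions, $-x\mathcal M'(x)/\mathcal M(x)$ tends to $\nu$ as $x\to0$ and to $1$ as $x\to\infty$. It is thus bounded below by some $2\eta>0$, so $x^{2\eta}\mathcal M(x)$ is nonincreasing. The substitution $x=y/\sqrt u$ now shows that $u^\eta m(u)$ is nonincreasing.

Let $\phi_\Sigma$ be the $N_d(0,\Sigma)$ density. The characteristic function of $t_d(0,\Sigma,\nu)$ is $\exp\{-\Psi(\omega^\top\Sigma\omega/2)\}$, which equals
\[
\exp\Big\{-\int(1-\cos\omega^\top y)\Lambda_\Sigma(y)\,dy\Big\},\qquad
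\Lambda_\Sigma=\int_0^\infty\phi_{u\Sigma}\,m(u)\frac{du}u .
\]
The monotonicity of $u^\eta m(u)$ gives $\Lambda_{r\Sigma}\le r^\eta\Lambda_\Sigma$ for $r\le1$. The bounds on $\Sigma'$ give $\phi_{u\Sigma'}\ge a^q\phi_{ua\Sigma}$. Hence
\[
\Lambda_{b\Sigma}\le(b/a)^\eta\Lambda_{a\Sigma}\le a^q\Lambda_{a\Sigma}\le\Lambda_{\Sigma'} .
\]
Let $Q$ be the symmetric infinitely divisible law with L\'evy density $\Lambda_{\Sigma'}-\Lambda_{b\Sigma}$ and no normal part. This proves the first claim. Since $\Psi$ is increasing and concave with $\Psi(0)=0$,
\[
\int(1-\cos\omega^\top y)\,dQ\le\Psi\Big(\frac{\omega^\top\Sigma'\omega}2\Big)-\Psi\Big(\frac{b\,\omega^\top\Sigma\omega}2\Big)
\le\Big(\frac1{ab}-1\Big)\Psi\Big(\frac{\omega^\top\Sigma\omega}2\Big).
\]
Integration over $|\omega|\le1$ proves the second claim. \hfill$\Box$

\vspace{0.3cm}
We next compare the experiments near two parameter values. Comparison by randomization is due to Blackwell (1953); for the role of convolution in location models, see Lehmann (1988).

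\head{Lemma A.2.} {\it Assume (A1), and let $\theta,\theta'\in\Theta$ with $\delta=|\theta-\theta'|\le c$. There is a Markov kernel with the following property. For every $h$ such that $\delta|h|\le1$ and both $\theta+h/\sqrt n$ and $\theta'+h/\sqrt n$ lie in $\Theta$, it maps the density $L_{\theta+h/\sqrt n}$ to a density $\varrho_hL_{\theta'+h/\sqrt n}$, where $s_h=\max(\varrho_h,1/\varrho_h)$ satisfies
\[
\Big\{\int(s_h-1)^mL_{\theta'+h/\sqrt n}\Big\}^{1/m}\le C_m\delta|h|,\qquad m\ge1 .
\]}

\noindent{\bf Proof:} Apply Lemma A.1 to $\Sigma_i(\theta)$ and $\Sigma_i(\theta')$, with the same $a=1-C\delta$ and $b=a^{1+q/\eta}$ for all $i$. Put $\lambda=\sqrt b=1-O(\delta)$, and let $\xi_i\sim Q_i$ be independent of each other and of $Y$. Define
\[
Y_i'=\mu_i(\theta')+\lambda\{Y_i-\mu_i(\theta)\}+\xi_i .
\]
Because $\lambda$ is a scalar common to all $i$, the vector $AY'$ equals $\lambda Z$ plus an independent vector whose law is free of $h$. This defines the kernel.

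Fix $i$, drop it from the notation, and put $\varepsilon=h/\sqrt n$. For $s,t\in[0,1]$, let $F_{s,t}$ be the $t$ density with location and scale
\begin{gather*}
(1-s)\lambda\{\mu(\theta+t\varepsilon)-\mu(\theta)\}+s\{\mu(\theta'+t\varepsilon)-\mu(\theta')\},\\
(1-s)\lambda^2\Sigma(\theta+t\varepsilon)+s\Sigma(\theta'+t\varepsilon).
\end{gather*}
Under $\theta+\varepsilon$, the density of $Y_i'-\mu_i(\theta')$ is $F_{0,1}*Q$. We compare it with $F_{1,1}$.

Let $w(y)=(1+|y|^2)^{-(\nu+q_i)/2}$. Over this range of locations and scales, the $t$ density is at least $cw$. The density and its derivatives up to order three in $y$, location and scale are $O(w)$. By (A1), the derivatives $\partial_s$, $\partial_t$ and $\partial_s\partial_t$ of the location and scale are $O(\delta)$, $O(|\varepsilon|)$ and $O(\delta|\varepsilon|)$, respectively. With $D_s=F_{s,1}-F_{s,0}$, it follows that
\begin{equation}\label{Dbounds}
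|F_{1,0}-F_{0,0}|\le C\delta w,\quad |D_1-D_0|\le C\delta|\varepsilon|w,\quad |D_0|+\|\nabla^2D_0\|\le C|\varepsilon|w .
\end{equation}

We claim that $|g|+\|\nabla^2g\|\le Cw$ implies $|g*Q-g|\le C\delta w$. Taylor's formula, the symmetry of $Q$ and the bound $\int\min(|y|^2,1)\,dQ\le C\delta$ give
\[
\Big|\int_{|v|\le1}g(y-v)\,dQ(v)-g(y)\Big|\le C\delta w(y).
\]
Apply this to $g=F_{0,0}$, for which $g*Q=F_{1,0}$. By the first bound in (\ref{Dbounds}), we get $\int_{|v|>1}w(y-v)\,dQ(v)\le C\delta w(y)$. This controls the integral over $|v|>1$ for every $g$, and the claim follows. Taking $g=D_0/|\varepsilon|$, we obtain
\[
|F_{0,1}*Q-F_{1,1}|=|D_0*Q-D_1|\le C\delta|\varepsilon|F_{1,1}.
\]

Let $e^\ell$ be the ratio of the density of $Y'$ under $\theta+\varepsilon$ to that of $Y$ under $\theta'+\varepsilon$. Under the latter law, $\ell$ is a sum of $n$ independent terms, each bounded by $C\delta|h|/\sqrt n$ and with mean $O(\delta^2|h|^2/n)$. By Hoeffding's inequality, the $L^m$ norm of $e^{|\ell|}-1$ is at most $C_m\delta|h|$. Finally, $\varrho_h=E(e^\ell\mid Z)$ and $x\mapsto\{\max(x,1/x)-1\}^m$ is convex, so Jensen's inequality completes the proof. \hfill$\Box$

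\vspace{0.3cm}
The proof of Theorem 3.1 uses (A2) only through the next lemma.

\head{Lemma A.3.} {\it Under (A1) and (A2), $\int\sqrt{L_\theta L_{\theta'}}\le Ce^{-cn|\theta-\theta'|^2}$ for all $\theta,\theta'\in\Theta$.}

\head{Proof:} Consider a surjective linear map $A_*$ applied to at most $n$ independent centered $t$ vectors, with dimensions and scales as in (A1). Let $\Phi(y)$ be minus the log-density of the image, evaluated at $A_*y$. The function $\Phi$ is even. Each $t$ density satisfies $f(y+v)/f(y)\le(1+C|v|)^{\nu+q}$. By the integral representation (\ref{RL}), changing one block of $y$ by $v$ therefore changes $\Phi$ by at most $C\log(1+|v|)$.

Hence, for any independent $t$ errors $e_i$ of the same kind and any fixed $y$, the martingale differences of $\Phi(y+e)$ are bounded by $C+C\log(1+|e_i|)$. These bounds have exponential tails, and Bernstein's inequality gives
\begin{equation}\label{conc}
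\Pr\{|\Phi(y+e)-E\Phi(y+e)|>nt\}\le2e^{-cn\min(t,t^2)} .
\end{equation}
Put $\delta=|\theta-\theta'|$, which is bounded. We shall find a function of $Z$, of this form or a difference of two such, whose means under $\theta$ and $\theta'$ differ by at least $cn\delta$. By (\ref{conc}), thresholding it gives a test with both error probabilities at most $Ce^{-cn\delta^2}$. This suffices, since $\int\sqrt{L_\theta L_{\theta'}}$ is at most the sum of their square roots.

{\it Case (b).} Exchange $\theta$ and $\theta'$ if necessary. There are a set $I$ of at least $k+c_0n$ indices and unit vectors $v_i$ such that
\[
v_i^\top\Sigma_i(\theta')v_i\ge(1+c\delta)^2\,v_i^\top\Sigma_i(\theta)v_i,\qquad i\in I .
\]
Choose $A_*$ with $m\ge c_0n$ linearly independent rows that annihilates the matrix with rows $v_i^\top X_i$, $i\in I$. Apply it to the vector with entries $v_i^\top\{Y_i-\mu_i(\theta)\}$. The result is a function of $Z$. Call it $W$ under $\theta$ and $W'$ under $\theta'$.

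By Lemma A.1 with $a=1$, $W'$ is distributed as $(1+c\delta)W$ plus an independent vector. Adding an independent vector does not decrease the differential entropy $\mathcal H$, which is finite here. Let $f_W$ be the density of $W$. By the nonnegativity of the Kullback--Leibler divergence,
\[
E\{-\log f_W(W')\}\ge\mathcal H(W')\ge\mathcal H(W)+m\log(1+c\delta).
\]
Since $\mathcal H(W)=E\{-\log f_W(W)\}$, the statistic $-\log f_W$ has the required gap.

{\it Case (a).} Let $d=\{\mu(\theta')-\mu(\theta)\}/\delta\in\mathbb R^N$, let $e'$ be the error vector under $\theta'$, and let $\Phi$ correspond to $Ae'$. The function
\[
\kappa(t)=E\Phi(e'+td)-E\Phi(e')
\]
is even, and equals the Kullback--Leibler divergence of $A(e'+td)$ from $Ae'$. Choose $C_1$ with $\Pr(|e_i'|>C_1)\le c_0/4$ for all $i$. Let $\mathcal A$ be the set of $y$ for which, for some $b$, fewer than $c_0n/2$ indices have $|y_i-X_ib|>C_1$. Membership in $\mathcal A$ depends only on $Ay$, and $\Pr(e'\in\mathcal A)\ge1-e^{-cn}$. By (a), $y$ and $y+td$ cannot both lie in $\mathcal A$ when $t\ge t_0=3C_1/c_0$. Thus $\Pr(e'+td\in\mathcal A)\le e^{-cn}$, and so $\kappa(t)\ge cn$ for $t\ge t_0$.

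Consider the statistic
\[
\Phi\{Y-\mu(\theta)+td\}-\Phi\{Y-\mu(\theta)-td\}.
\]
Its mean is zero under $\theta$, by symmetry, and $\kappa(t+\delta)-\kappa(t-\delta)$ under $\theta'$. Let $J=\lceil t_0/(2\delta)\rceil$. The latter means, summed over $t=\delta,3\delta,\ldots,(2J-1)\delta$, give $\kappa(2J\delta)\ge cn$. Hence one of them is at least $cn\delta$. \hfill$\Box$

\vspace{0.3cm}
We now rescale the parameter. Put $\mathcal X=\sqrt n\,\Theta$, $P_x=L_{x/\sqrt n}$ and $\bar P=\int_{\mathcal X}P_u\,du$. For $j\ge1$, define
\[
\Gamma_j(x_0,\ldots,x_j)=\int\frac{P_{x_0}\cdots P_{x_j}}{\bar P^{\,j}}\,dz,\qquad
g_x(h)=\Gamma_j(x,x+h_1,\ldots,x+h_j),
\]
with $\Gamma_j=0$ outside $\mathcal X^{j+1}$. The function $\Gamma_j$ is symmetric in all its arguments; $\Gamma_1$ is the symmetric kernel used by Eaton (1992) to study admissibility.

Let $\vartheta_1,\ldots,\vartheta_j$ be conditionally independent draws from the posterior, and put $H_l=\sqrt n(\vartheta_l-\theta)$. When the true value is $\theta=x/\sqrt n$, the joint density of $H=(H_1,\ldots,H_j)$ is $g_x$. Fix a compact neighborhood $\Theta_1$ of $\Theta_0$ in the interior of $\Theta$, and put $r=\log n$.

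\head{Lemma A.4.} {\it Assume (A1) and (A2), and let $x,x'\in\sqrt n\,\Theta_1$.
\begin{itemize}
\item[(i)] $\Gamma_1(x,u)\le Ce^{-c|u-x|^2}$ for all $u\in\mathcal X$.
\item[(ii)] If $\max_l|h_l|\le r$, then $g_x(h)\le Ce^{-c|h|^2}$. If also $\delta=|x-x'|/\sqrt n\le1/(r+1)$, then
\[
|g_x(h)-g_{x'}(h)|\le C\delta e^{-c|h|^2}+Cn^{-2}.
\]
\end{itemize}}

\noindent{\bf Proof:} {\it Step 1: bounds on the posterior density.} The $\theta$-derivatives of orders one to three of each $t$ log-density are bounded uniformly in the data. In the rescaled parameter, the log-density of $Y$ therefore has gradient $O(\sqrt n)$ and Hessian $O(1)$. The gradient bound gives $P_{v+u}\ge cP_v$ for $|u|\le n^{-1/2}$. The Hessian bound gives $P_{v+u}+P_{v-u}\ge cP_v$ for $|u|\le1$. Both inequalities hold first for the densities of $Y$, and pass to those of $Z$ by integration.

Let $\mathcal S$ be $\mathcal X$, or a ball in $\mathcal X$ of radius at least one. For $v\in\mathcal S$ and a constant $M$, we get
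\begin{equation}\label{post}
\frac{P_v}{\int_{\mathcal S}P_u\,du}\le
\begin{cases}M&\mbox{if the unit ball about $v$ lies in $\mathcal S$},\\ Cn^{p/2}&\mbox{in all cases}.\end{cases}
\end{equation}
Lemma A.3 gives
\begin{equation}\label{sep}
\int\min(P_u,P_v)\le\int\sqrt{P_uP_v}\le Ce^{-c|u-v|^2}.
\end{equation}
When $|u-v|>r$, a factor $n^{p/2}$ can be absorbed into the right side by reducing $c$. Part (i) and the first claim of (ii) follow from (\ref{post}) and (\ref{sep}).

{\it Step 2: localization.} Put $h_0=0$ and
\[
\bar P_x=\int_{|u|\le r+1}P_{x+u}\,du,\qquad G_x=\prod_{l=0}^jP_{x+h_l}^{1/(j+1)},
\]
and define
\[
I_1(x)=\int G_x,\qquad I_2(x)=\int G_x^{j+1}/\bar P_x^{\,j}.
\]
By (\ref{post}), $G_x\le M\bar P_x$. By (\ref{post}) and part (i),
\[
0\le I_2(x)-g_x(h)\le jM^j\int P_x(1-\bar P_x/\bar P)\le Cn^{-2}.
\]
The same holds at $x'$, so it remains to compare $I_2(x)$ with $I_2(x')$.

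{\it Step 3: monotonicity.} Apply the kernel of Lemma A.2 to all $P_{x+u}$ with $|u|\le r+1$. Let $I_1^*$ and $I_2^*$ be the two integrals computed from the resulting densities $\varrho_uP_{x'+u}$. The inequality $G\le M\bar P$ still holds for these densities, because the kernel preserves $P_{x+h_l}\le M\bar P_x$.

Put $M_1=(j+1)M^j$. The functions $\varphi(t)=t$ and $\varphi(t)=M_1t-t^{j+1}$ are concave and nondecreasing on $[0,M]$; extend them as constants beyond $M$. For each of them, $\bar P_x\varphi(G_x/\bar P_x)$ is a concave, positively homogeneous function of $(P_{x+h_0},\ldots,P_{x+h_j},\bar P_x)$. By Jensen's inequality, its integral cannot decrease under a Markov kernel. Thus
\begin{equation}\label{dp}
I_1(x)\le I_1^*,\qquad M_1I_1(x)-I_2(x)\le M_1I_1^*-I_2^* .
\end{equation}

{\it Step 4: perturbation.} We show that
\begin{equation}\label{pert}
|I_1^*-I_1(x')|+|I_2^*-I_2(x')|\le C\delta e^{-c|h|^2}.
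\end{equation}
Note that $\varrho_0=1$. The first term is at most $\sum_l\int G_{x'}(s_{h_l}-1)$. H\"older's inequality, with (\ref{sep}) and Lemma A.2, gives
\[
\int G_{x'}\le Ce^{-c|h|^2},\qquad\int G_{x'}(s_{h_l}-1)^2\le C\delta^2|h_l|^2 .
\]
The Cauchy--Schwarz inequality then bounds the first term as required.

For the second term, put $R=G_{x'}^{j+1}/\bar P_{x'}^{\,j}$ and $R_u=RP_{x'+u}/\bar P_{x'}$. The integrand of $I_2^*$ is $R\,\bar\varrho^{\,-j}\prod_{l=1}^j\varrho_{h_l}$, where $\bar\varrho$ is the average of $\varrho_u$ over $|u|\le r+1$ with weights $P_{x'+u}/\bar P_{x'}$. Bound the product of these $2j$ factors by the most extreme one raised to the power $2j$, and apply Jensen's inequality to $\bar\varrho$. This gives
\[
|I_2^*-I_2(x')|\le\sum_{l=1}^j\int R\,(s_{h_l}^{2j}-1)+\int_{|u|\le r+1}\Big\{\int R_u\,(s_u^{2j}-1)\Big\}du .
\]
By (\ref{post}), $R\le C\min_lP_{x'+h_l}$ and $R_u\le CP_{x'+u}$. Also $R_u\le MR$ if $|u|\le r$, and $R_u\le Cn^{p/2}R$ otherwise. Hence (\ref{sep}) gives
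\[
\int R\le Ce^{-c|h|^2},\qquad\int R_u\le Ce^{-c|h|^2-c|u|^2}.
\]
Lemma A.2 gives $\int(s_u^{2j}-1)^2P_{x'+u}\le C\delta^2|u|^2$. The Cauchy--Schwarz inequality now proves (\ref{pert}).

{\it Step 5: conclusion.} By (\ref{dp}) and (\ref{pert}), each of the functions $I_1$ and $M_1I_1-I_2$ is at most $C\delta e^{-c|h|^2}$ larger at $x$ than at $x'$. Exchanging $x$ and $x'$ makes both bounds two-sided. Hence $|I_2(x)-I_2(x')|\le C\delta e^{-c|h|^2}$. \hfill$\Box$

\head{Proof of Theorem 3.1:} Let $x=\sqrt n\,\theta$. By Lemma A.4(i), each $H_l$ has uniformly sub-Gaussian tails. Exchanging the true value with the first draw corresponds to the volume-preserving involution
\[
\sigma h=(-h_1,h_2-h_1,\ldots,h_j-h_1).
\]
The symmetry of $\Gamma_j$ gives the exact identity $g_x(h)=g_{x+h_1}(\sigma h)$. For $\max_l|h_l|\le r/2$, Lemma A.4(ii) with $\delta=|h_1|/\sqrt n$ therefore gives
\[
|g_x(h)-g_x(\sigma h)|\le Cn^{-1/2}e^{-c|h|^2}+Cn^{-2}.
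\]
Outside this region, the tail bound applies to both densities. It follows that, for every measurable $\varphi$ with $|\varphi(h)|\le1+|h|^2$,
\begin{equation}\label{exch}
|E\varphi(H)-E\varphi(\sigma H)|\le Cn^{-1/2}.
\end{equation}

{\it Part (i).} For $j=1$, (\ref{exch}) gives $EH_1=-EH_1+O(n^{-1/2})$. Since $EH_1=\sqrt n\,B(\theta)$, the claim follows.

{\it Part (ii).} Take $j=2$. We have $nV(\theta)=EH_1H_2^\top$ and $nE\widetilde S=EH_1(H_1-H_2)^\top$. The map $\sigma$ turns the first integrand into the second, so they differ by $O(n^{-1/2})$. The upper bound on $V$ follows from the tail bound. The density bound in Lemma A.4(ii) gives $\Pr\{|a^\top(H_1-H_2)|\le t\}\le Ct+Cn^{-2}$. Hence $na^\top E\widetilde Sa=\frac12E\{a^\top(H_1-H_2)\}^2\ge c$, which gives the lower bound.

{\it Part (iii).} Let $F$ be the posterior probability of $\{a^\top\vartheta\le a^\top\theta\}$. The event in (iii) is $\{F\le\alpha\}$. The moment $EF^j$ is the probability that $0$ is the largest of $0,a^\top H_1,\ldots,a^\top H_j$. By (\ref{exch}), it is within $Cn^{-1/2}$ of the probability that $a^\top H_1$ is the largest. The $H_l$ are exchangeable and ties have probability zero. Thus, for each $j$,
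\[
|EF^j-1/(j+1)|\le C_jn^{-1/2}.
\]
By the method of moments, $F$ converges in law to the uniform distribution along every sequence of models, parameters and vectors $a$ allowed by the theorem. The limit is continuous, so the distribution functions converge uniformly. This is (iii).

{\it Part (iv).} Put $v(u)=na^\top V(u/\sqrt n)a=\int(a^\top h_1)(a^\top h_2)g_u(h)\,dh$ and $\rho=n^{1/6}$. Lemma A.4 gives
\begin{equation}\label{lip}
|v(u)-v(x)|\le Cn^{-1/3},\qquad|u-x|\le\rho .
\end{equation}
Let $\chi(u)=(1-|u-x|/\rho)_+$. We bound the maximal risk below by its average with weight $\chi^2$.

First let $t$ be a possibly randomized estimator of $a^\top u$ based on $Z$, and let $\tilde t=\sqrt n\,a^\top\widetilde\theta$. Write $E^\pi$ for posterior expectation over the rescaled parameter $u$. Minimizing a quadratic in $t-\tilde t$ gives
\[
E^\pi\big[\chi^2(u)\{(t-a^\top u)^2-(\tilde t-a^\top u)^2\}\big]\ge-\frac{\Cov^\pi(\chi^2,a^\top u)^2}{E^\pi\chi^2}.
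\]
For independent posterior draws $u_1,u_2$, with $\chi_l=\chi(u_l)$, the covariance equals $\frac12E^\pi\{(\chi_1+\chi_2)(\chi_1-\chi_2)a^\top(u_1-u_2)\}$. By the Cauchy--Schwarz inequality, the right side is at least $-E^\pi\{(\chi_1-\chi_2)^2|u_1-u_2|^2\}$. Integrating against $\bar P(z)\,dz$, we get
\[
\int\chi^2(u)\{E_u(t-a^\top u)^2-v(u)\}\,du\ge-\iint(\chi_1-\chi_2)^2|u_1-u_2|^2\,\Gamma_1(u_1,u_2)\ge-C\rho^{p-2}.
\]
The last step uses Lemma A.4(i), and the fact that $\chi$ is $\rho^{-1}$-Lipschitz with support of volume $C\rho^p$. Now $\int\chi^2=c\rho^p$ and $\rho^{-2}=n^{-1/3}$. By (\ref{lip}), the weighted average risk of $t$ is at least $v(x)-Cn^{-1/3}$.

For an estimator based on $Y$ we use the Hunt--Stein argument (Kiefer, 1957). Truncating $T$ to the interval $a^\top\Theta$ does not increase its risk, so we may assume that the loss is bounded. The data are equivalent to $(Z,\widehat\beta)$, where $\widehat\beta=(X^\top X)^{-1}X^\top Y$, and the law of $(Z,\widehat\beta-\beta)$ is free of $\beta$. Draw $\beta$ uniformly from a ball whose radius tends to infinity, with $n$ fixed. For each $u$, the total variation distance between the laws of $(Z,\widehat\beta)$ and $(Z,\beta)$ then tends to zero. An estimator based on $(Z,\beta)$ is a randomized estimator based on $Z$. By dominated convergence, $n$ times the left side of (iv) is at least $v(x)-Cn^{-1/3}$. Together with (\ref{lip}) and $v(x)\ge c$, this proves (iv). \hfill$\Box$

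\head{Proof of Corollary 3.1:} Put $\chi_n(x)=\chi(x/\sqrt n)$. By the symmetry of $\Gamma_1$,
\[
\iint\chi_n(x)(u-x)\,\Gamma_1(x,u)=-\frac12\iint(u-x)\{\chi_n(u)-\chi_n(x)\}\,\Gamma_1(x,u).
\]
The term in braces is $n^{-1/2}(u-x)^\top\nabla\chi(x/\sqrt n)+O(|u-x|^2/n)$. The remainder vanishes unless $x$ or $u$ lies in $\sqrt n\,\Theta_0$. Use Lemma A.4(i) and change variables back to $\theta$ to obtain
\[
\int\chi B\,d\theta=-\frac1{2n}\int E_\theta(H_1H_1^\top)\nabla\chi\,d\theta+O(n^{-3/2}).
\]
By Theorem 3.1(ii), $E_\theta H_1H_1^\top=nV+nE_\theta\widetilde S=2nV+O(n^{-1/2})$. \hfill$\Box$

\head{Proof of Theorem 3.2:} {\it Part (i).} We may take $k\ge1$ and $\mu_i=0$. Let $U$ be the score for $\theta$ when $\beta$ is known. The score of $Z$ is $E(U\mid Z)$, so $K-K_Z=E\,\Var(U\mid Z)$. A component of $U$ has the form $\sum_iS_i(e_i)$. Each $S_i$ is an even ratio of quadratic polynomials with positive denominator, and it is uniformly bounded together with its first two derivatives.

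Let $\rho_0(y)=|y|^2/(1+|y|^2)$. The function $1-\rho_0$ is the characteristic function of a normal scale mixture $\Pi$. The characteristic function $\widehat f_i$ of $e_i$ is positive, and bounded below on the unit ball. Hence
\[
E\rho_0(e_i-t)-E\rho_0(e_i)=\int(1-\cos\omega^\top t)\widehat f_i(\omega)\,d\Pi(\omega)\ge c\min(|t|^2,1).
\]
By symmetry, $|ES_i(e_i-t)-ES_i(e_i)|\le C\min(|t|^2,1)$. So, for a small constant $\zeta>0$, both choices $\rho_i=\rho_0$ and $\rho_i=\rho_0+\zeta S_i$ satisfy
\begin{equation}\label{curv}
E\rho_i(e_i-t)-E\rho_i(e_i)\ge c\min(|t|^2,1).
\end{equation}
For either choice, put
\[
F=\inf_b\sum_i\rho_i(e_i-X_ib),\qquad D=F-\sum_i\rho_i(e_i).
\]
The statistic $F$ is a function of $Z$. The difference of its two versions equals $\zeta\sum_iS_i(e_i)$ plus the difference of the two versions of $D$. It is therefore enough to prove that $\Var\,D\le C\sqrt{nk}$.

An inequality $\rho_i(y-X_ib)>s$ is a polynomial inequality of degree at most four in $b\in\mathbb R^k$. Any $m\ge k$ such polynomials have at most $(Cm/k)^k$ sign patterns (Warren, 1968). Thus the uniformly bounded functions $(i,y)\mapsto\rho_i(y-X_ib)$ form a VC-subgraph class of dimension at most $Ck$. Symmetrization, chaining and the entropy bound for such classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.7) give
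\[
E\sup_b\Big|\sum_i\{\rho_i(e_i-X_ib)-E\rho_i(e_i-X_ib)\}\Big|\le C\sqrt{nk}.
\]
Choose a measurable $\widehat b$ that attains the infimum within $1/n$. Comparing it with $b=0$ and using (\ref{curv}), we get $E\sum_i\min(|X_i\widehat b|^2,1)\le C\sqrt{nk}$.

If $e_i$ is replaced by an independent copy, $D$ increases by at most $1/n+C\min(|X_i\widehat b|,1)$, as is seen by keeping the same $\widehat b$. The Efron--Stein inequality, in its form with positive parts, gives $\Var\,D\le C\sqrt{nk}$.

{\it Part (ii).} Condition (a) cannot hold, so (b) does. Letting $\theta'$ approach $\theta$ shows that, in each direction, at least $c_0n$ of the $\Sigma_i$ have a derivative of norm at least $c_0/2$. The $t$ information for a scale matrix is positive definite. Hence the eigenvalues of $\bar K=K/n$ are bounded away from zero and infinity.

Put $\Delta=n^{-1/2}E(U\mid Z)$. By (i), $\Delta-n^{-1/2}U\to0$ in $L^2$, and so $\bar K^{-1/2}\Delta\to N_p(0,I_p)$ in law. By Taylor's formula, the likelihood ratio of $Y$ at $\theta+h/\sqrt n$ differs from $\exp(h^\top\Delta-h^\top\bar Kh/2)$ by $o_p(1)$. Both are bounded in $L^2$ for bounded $h$, by Hoeffding's and Jensen's inequalities. Their difference therefore tends to zero in $L^1$. Conditioning on $Z$ gives, for every fixed $m$,
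\[
E\int_{|h|\le m}\Big|\frac{L_{\theta+h/\sqrt n}(Z)}{L_\theta(Z)}-\exp\Big(h^\top\Delta-\frac12h^\top\bar Kh\Big)\Big|\,dh\to0 .
\]
By Lemma A.4(i), the posterior mass and first absolute moment outside $|h|\le m$ have expectation at most $Ce^{-cm^2}$. Letting $n\to\infty$ and then $m\to\infty$, we obtain $\sqrt n(\widetilde\theta-\theta)=\bar K^{-1}\Delta+o_p(1)$. The same lemma bounds the fourth moment of $\sqrt n(\widetilde\theta-\theta)$, so the second moments converge as well. \hfill$\Box$

\section*{References}

{\small
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt\parsep=0pt}
\item Arellano, M., Bonhomme, S. (2009). Robust priors in nonlinear panel data models. {\it Econometrica} 77.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24.
\item Bonhomme, S., Jochmans, K., Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
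\item Cattaneo, M.D., Jansson, M., Newey, W.K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\it J. Amer. Statist. Assoc.} 113.
\item Cox, D.R., Snell, E.J. (1968). A general definition of residuals. {\it J. Roy. Statist. Soc. B} 30.
\item Cressie, N., Lahiri, S.N. (1993). The asymptotic distribution of REML estimators. {\it J. Multivariate Anal.} 45.
\item Eaton, M.L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. {\it Ann. Statist.} 20.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci. USA} 110.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika} 80.
\item Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. {\it Z. Wahrsch. Verw. Gebiete} 36.
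\item Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. {\it Z. Wahrsch. Verw. Gebiete} 47.
\item Hartigan, J.A. (1965). The asymptotically unbiased prior distribution. {\it Ann. Math. Statist.} 36.
\item Harville, D.A. (1974). Bayesian inference for variance components using only error contrasts. {\it Biometrika} 61.
\item Ismail, M.E.H. (1977). Bessel functions and the infinite divisibility of the Student $t$-distribution. {\it Ann. Probab.} 5.
\item James, A.T., Wiskich, J.T., Conyers, R.A.J. (1993). $t$-REML for robust heteroscedastic regression analysis of mitochondrial power. {\it Biometrics} 49.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. {\it Ann. Statist.} 24.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.} 28.
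\item Lehmann, E.L. (1988). Comparing location experiments. {\it Ann. Statist.} 16.
\item Lei, L., Bickel, P.J., El Karoui, N. (2018). Asymptotics for high dimensional regression $M$-estimates: fixed design results. {\it Probab. Theory Related Fields} 172.
\item Lemonte, A.J., Patriota, A.G. (2011). Multivariate elliptical models with general parameterization. {\it Stat. Methodol.} 8.
\item Lunardon, N. (2018). On bias reduction and incidental parameters. {\it Biometrika} 105.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\it Ann. Statist.} 17.
\item Melo, T.F.N., Ferrari, S.L.P., Patriota, A.G. (2015). Improved estimation in a general multivariate elliptical model. arXiv preprint.
\item Neyman, J., Scott, E.L. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} 16.
\item Ng, A., Zhu, S., Zhang, A.G., Reid, N. (2026). Robust regression with Student's T: the role of degrees of freedom. arXiv:2603.00269.
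\item Patterson, H.D., Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. {\it Biometrika} 58.
\item Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. {\it Biometrika} 30.
\item Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. {\it Biometrika} 90.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} 81.
\item Taylor, J. (2005). {\it Scale Parameter Modelling of the $t$-distribution}. PhD thesis, University of Adelaide.
\item van der Vaart, A.W., Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. {\it Trans. Amer. Math. Soc.} 133.
\item Watson, G.N. (1944). {\it A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
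\item Zhang, X. (2026). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.
\end{list}
}

\end{document}
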